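\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\grad}{grad}
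\DeclareMathOperator*{\minimize}{minimize}

\title[Rigidity of the Hopf--Cole transformation]{Rigidity of the Hopf--Cole transformation in regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the Hopf--Cole transformation characterizes the entropy. On a torus of dimension at least two, consider an analytic internal energy plus a smooth translation-invariant interaction, for which the uniform density is stable. If any smooth change of variables, local or not, decouples the associated Schrödinger problem, then the potential is the entropy. For problems with an arbitrary mobility and diffusivity, which are those of macroscopic fluctuation theory, we determine in every dimension which ones can be decoupled and which ones are integrable.
\end{abstract}

\maketitle

\section{Introduction}
The aim of this paper is to decide which generalizations of the Schrödinger bridge problem can be solved in the same way as the classical one. Léger~\cite{leger} attached such a problem to every Riemannian manifold with a potential, the classical case being the entropy on Wasserstein space. He gave conditions under which a Hopf--Cole transformation splits the Euler--Lagrange equations into a backward and a forward gradient flow: the inverse metric and the gradient of the potential should be affine in some chart. These conditions are only sufficient and, as he points out, they depend on coordinates. They leave open whether another transformation, perhaps nonlocal and not explicit, could treat the porous medium problem or the mean-field problem.

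We prove that there is none. In dimension $d\ge2$, the entropy is the only potential with a Hopf--Cole transformation in a class that contains internal energies and smooth many-body interactions (Theorem~\ref{th:entropy}). For internal energies with a general mobility, Léger's two conditions are necessary and sufficient for a transformation to exist at every mass (Theorem~\ref{th:mobility}). We then ask for less than decoupling, namely for infinitely many conserved quantities, and again obtain a complete list (Theorem~\ref{th:integrable}). It contains nothing further when $d\ge2$. When $d=1$ it consists of the models known to be solvable by inverse scattering, together with their versions in Lagrangian coordinates. Throughout we work on the torus and near a constant density, so our obstructions apply even to transformations defined only there.

The classical problem is surveyed in~\cite{leonard}; its decoupling leads to the Schrödinger system and to Sinkhorn's algorithm. Other potentials are studied in~\cite{glr,mtv} and the mean-field problem in~\cite{bcgl}. Léger and Li~\cite{ll} extended the formula of~\cite{leger} to general potentials and studied its symplectic properties, but the resulting equations are in general still coupled. With a general mobility, the Euler--Lagrange equations are those of macroscopic fluctuation theory~\cite{mft}. For $d=1$, constant diffusivity and quadratic mobility they were solved by inverse scattering in~\cite{bsm,mms}, and the passage to Lagrangian coordinates is described in~\cite{rgib}. Thus the sufficiency statements below are essentially known, and our contribution is necessity. One-dimensional systems of this type with constant leading coefficients were classified according to their local symmetries and conservation laws in~\cite{msy}. We allow variable diffusivity, any dimension and nonlocal objects.

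Our obstructions are resonances in the sense of Poincaré. Their use against conserved quantities is due to Zakharov and Schulman~\cite{zs80,zs88}; see~\cite{sy} for a recent application. The bookkeeping by nilpotent parameters and trees comes from field theory~\cite{bg,rs}, and recovering an interaction from high frequencies is a standard idea in inverse scattering~\cite{ew}. Two difficulties need further ideas here. Interactions destroy the exact resonances, and on a torus only lattice frequencies are available.

After some background in Section~\ref{sec:background}, we treat the Hopf--Cole transformation in Section~\ref{sec:hopfcole} and conserved quantities in Section~\ref{sec:integrals}.

\section{Background}\label{sec:background}
\subsection{Generalized Schrödinger bridge problems}
Let $\T^d=(\mathbf{R}/2\pi\Z)^d$, with $dx$ of total mass one. Let $E$ be the Fréchet space of smooth functions of mean zero, which we identify with smooth functions modulo constants. Fix an open interval $I$, a smooth \emph{mobility} $\sigma>0$ on $I$, and $\bar\rho\in I$. The manifold $M$ consists of the smooth densities $\rho\colon\T^d\to I$ of mean $\bar\rho$, and a covector $\phi\in E$ has square norm $\int\sigma(\rho)\abs{\nabla\phi}^2dx$. The Wasserstein space corresponds to $\sigma(\rho)=\rho$ and $\bar\rho=1$. For a potential $\calV$ with first variation $\delta\calV$, the optimal control problem of~\cite{leger} is
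\begin{equation}\label{eq:oc}\tag{oc}
\begin{aligned}
&\minimize_{\rho,\,b}&&\int_0^1\!\!\int\frac12\abs{b}^2\,\sigma(\rho)\,dx\,dt\\
&\text{subject to:}&&\partial_t\rho+\div\big(\sigma(\rho)(b-\nabla\delta\calV(\rho))\big)=0,\qquad\rho_0,\ \rho_1\text{ given.}
\end{aligned}
\end{equation}
With $b=\nabla\phi$ and $z=(\rho,\phi)$, its Euler--Lagrange equations are $\dot z=X(z)$, where
\[
X=(\delta_\phi H,-\delta_\rho H),\qquad H=\int\sigma(\rho)\Big(\frac12\abs{\nabla\phi}^2-\nabla\phi\cdot\nabla\delta\calV(\rho)\Big)dx .
\]
We call the problem \emph{local} if $\calV=\int U(\rho)\,dx$ with $U$ smooth and $U''>0$. In terms of the \emph{diffusivity} $D=\sigma U''$ the equations then read
\begin{equation}\label{eq:local}
\begin{cases}
\partial_t\rho+\div(\sigma(\rho)\nabla\phi)=\div(D(\rho)\nabla\rho)\\
\partial_t\phi+\frac12\sigma'(\rho)\abs{\nabla\phi}^2=-D(\rho)\Delta\phi .
\end{cases}
\end{equation}

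All our potentials are translation invariant, so $z_0=(\bar\rho,0)$ is an equilibrium. Writing $u=\rho-\bar\rho$, the linearization of $X$ at $z_0$ is
\[
L(u,\phi)=\big(-\Lambda u-\sigma(\bar\rho)\Delta\phi,\ \Lambda\phi\big).
\]
Here $\Lambda$, the linearization of the Riemannian gradient $\grad\calV$, is a Fourier multiplier $(\lambda_k)_{k\ne0}$. We will always have $\inf\lambda_k>0$. For local problems $\lambda_k=D(\bar\rho)\abs k^2$.

\subsection{Wave expansions}
Smoothness of maps between Fréchet spaces is understood as in~\cite{hamilton}: all iterated directional derivatives exist and are jointly continuous. This allows nonlocal maps and any loss of derivatives. We never need to solve the equation $\dot z=X(z)$, whose initial value problem is ill-posed. The following finite expansions take the place of solutions.

Take $n$ indices, called \emph{legs}, with real \emph{exponents} $\nu_j$ and commuting symbols $\eps_j$ such that $\eps_j^2=0$. One may think of $\eps_j$ as a small multiple of $e^{\nu_jt}$. For a nonempty $S\subset[n]=\{1,\dots,n\}$ put $\eps_S=\prod_{j\in S}\eps_j$ and $\nu_S=\sum_{j\in S}\nu_j$. An \emph{expansion} and its time derivative are
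\[
z=z_0+\sum_S\eps_Sz_S,\qquad\dot z=\sum_S\nu_S\,\eps_Sz_S,
\]
where $z_S=(u_S,\phi_S)$ lies in the complexification of $E\times E$. A smooth map $F$ acts on expansions through its Taylor series:
\[
F(z)_S=\sum_{\{S_1,\dots,S_r\}}F^{(r)}(z_0)[z_{S_1},\dots,z_{S_r}],
\]
the sum being over the partitions of $S$. The \emph{residual} of $z$ is $R=X(z)-\dot z$. Thus
\[
R_S=(L-\nu_S)z_S+B_S,
\]
where $B_S$ collects the terms of $X(z)_S$ with $r\ge2$. Write $XF=F'[X]$ for the derivative of $F$ along $X$. The chain rule gives
\begin{equation}\label{eq:chain}
(XF)(z)_S-\nu_SF(z)_S=\big(F'(z)[R]\big)_S .
\end{equation}

\section{Hopf--Cole transformation}\label{sec:hopfcole}
\subsection{A coordinate-free definition}
\begin{definition}
A \emph{Hopf--Cole transformation} at $\bar\rho$ is a smooth diffeomorphism $z\mapsto(\eta,\eta^*)$ from a neighborhood of $z_0$ onto an open subset of $M\times M$, sending $z_0$ to $(\bar\rho,\bar\rho)$, which turns $\dot z=X(z)$ into
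\[
\dot\eta=\grad\calV(\eta),\qquad\dot\eta^*=-\grad\calV(\eta^*).
\]
\end{definition}

\begin{fact}\label{fact:classical}
A local problem with $D$ constant and $\sigma$ affine has a Hopf--Cole transformation at every $\bar\rho$.
\end{fact}
\begin{proof}
If $\sigma$ is constant take $\eta=\bar\rho+\sigma\phi/(2D)$ and $\eta^*=\rho-\sigma\phi/(2D)$. Otherwise use the classical formula with $\sigma(\rho)$ as the density: let $\sigma(\eta)$ and $\sigma(\eta^*)$ be the multiples of $e^{\sigma'\phi/(2D)}$ and $\sigma(\rho)e^{-\sigma'\phi/(2D)}$ of mean $\sigma(\bar\rho)$.
\end{proof}

Our negative results use only the following consequence of the definition. They therefore exclude any closed equation for a variable that agrees with $\phi$ to first order.

\begin{fact}\label{fact:half}
If a Hopf--Cole transformation exists, there are smooth $E$-valued maps $\Psi$ near $z_0$ and $Y$ near $0\in E$ such that
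\begin{equation}\label{eq:half}
\Psi(z_0)=0,\qquad\Psi'(z_0)(u,\phi)=\phi,\qquad X\Psi=Y\circ\Psi .
\end{equation}
These relations imply $Y(0)=0$ and $Y'(0)=\Lambda$.
\end{fact}
\begin{proof}
We have $\eta'(z_0)L=\Lambda\eta'(z_0)$, so $\eta'(z_0)$ vanishes on the stable space $\{\phi=0\}$ of $L$. Likewise $(\eta^*)'(z_0)$ vanishes on the unstable space, which is a graph over $\phi$. Hence $\eta'(z_0)(u,\phi)=T\phi$ for an isomorphism $T$ of $E$. Take $\Psi=T^{-1}(\eta-\bar\rho)$. The last claim follows by linearizing~\eqref{eq:half}.
\end{proof}

\subsection{A characterization of the entropy}
On the Wasserstein space we consider potentials
\[
\calV(\rho)=\int U(\rho)\,dx+\calF(\rho)
\]
with $U$ smooth, under two assumptions.

\begin{assumption}\label{as:smooth}
The functional $\calF$ is translation invariant, $\delta\calF$ is a smooth map into $E$, and each derivative $\calF^{(m)}(1)$ is given by a kernel in $C^\infty((\T^d)^m)$.
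\end{assumption}

\begin{assumption}\label{as:stable}
The uniform density is stable: $\gamma:=U''(1)>0$ and $\calV''(1)$ is positive definite on $E$.
\end{assumption}

Assumption~\ref{as:smooth} holds for every interaction
\begin{equation}\label{eq:manybody}
\calF(\rho)=\int W(x_1,\dots,x_r)\,\rho(x_1)\cdots\rho(x_r)\,dx_1\cdots dx_r
\end{equation}
with $W$ smooth and invariant under simultaneous translations. Let $\calS(\rho)=\gamma\int\rho\ln\rho\,dx$ be the entropy.

\begin{theorem}\label{th:entropy}
Let $d\ge2$ and let Assumptions~\textup{\ref{as:smooth}} and~\textup{\ref{as:stable}} hold. If~\eqref{eq:oc} has a Hopf--Cole transformation at $\bar\rho=1$, then all derivatives of positive order of the function $\calV-\calS$ on $M$ vanish at the uniform density.

In particular, if $U$ is real analytic on $(0,\infty)$ and $\calF$ has the form~\eqref{eq:manybody}, then a Hopf--Cole transformation exists if and only if $\calV-\calS$ is constant.
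\end{theorem}

Next we let the metric vary. For a local problem in Eulerian coordinates, the two assumptions of~\cite{leger} say that $\sigma$ is affine and that $D$ is constant.

\begin{theorem}\label{th:mobility}
Let $d\ge1$. A local problem has a Hopf--Cole transformation at every $\bar\rho\in I$ if and only if $\sigma''=0$ and $D'=0$ on $I$. If it has one at a single $\bar\rho$, then at that point
\begin{equation}\label{eq:three}
(D^{-1/2})''=0,\qquad\sigma''=0,\qquad D'\,(D\sigma^4)'=0 .
\end{equation}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. Here are some examples.

\begin{example}\label{ex:porous}
The porous medium problem of~\cite{leger} has $\sigma=\rho$ and $D=\gamma m\rho^{m-1}$. For $m>0$, $m\ne1$, the first condition in~\eqref{eq:three} fails at every density. So there is no Hopf--Cole transformation in any dimension.
\end{example}

\begin{example}
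The mean-field Schrödinger problem has $\calV=\calS+\frac12\int(W*\rho)\rho\,dx$. Let $d\ge2$ and let $W$ be smooth and even, with $\widehat W(k)>-\gamma$ for $k\neq0$. A Hopf--Cole transformation exists only if $W$ is constant, however small $W$ may be.
\end{example}

\begin{example}
Theorem~\ref{th:entropy} is false on the circle. Parametrize densities near $1$ by $\rho=(\mathrm{id}+\xi)_\#dx$ with $\xi\in E$. The square Wasserstein norm of $\dot\xi$ is
\[
\min_{c\in\mathbf R}\int\big(\dot\xi+c(1+\xi')\big)^2=\int\dot\xi^2-\frac{\big(\int\dot\xi\,\xi'\big)^2}{1+\int\xi'^2},
\]
so $\xi\mapsto-\xi$ is a local isometry. It carries the entropy $-\gamma\int\ln(1+\xi')$ to
\[
\gamma\int\rho\ln\frac{\rho}{2\rho-1}\,dx,
\]
which therefore has a Hopf--Cole transformation at $\bar\rho=1$. Here $D=\gamma(2\rho-1)^{-2}$, and it is the factor $(D\sigma^4)'$ in~\eqref{eq:three} that vanishes.
\end{example}

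\subsection{Proofs}\label{sec:proofs}
We use expansions depending on an integer $N\to\infty$. A family of functions or numbers is \emph{moderate} if each of its $C^a$ norms is bounded by some power of $N$. It is \emph{negligible} if each of these norms is $O(N^{-c})$ for all $c$. A continuous multilinear map sends moderate arguments to a moderate value, and this value is negligible if one of the arguments is.

\begin{prop}\label{prop:obstruction}
Assume~\eqref{eq:half}. Let $z$ be an expansion on a fixed number $n\ge2$ of legs, with moderate coefficients, and let $k=k(N)\in\Z^d\setminus\{0\}$. Suppose that
\begin{enumerate}[a)]
\item $R_S$ is negligible for all $S\ne[n]$;
\item every partition of $[n]$ into at least two blocks has a block with $\nu_S\le0$;
\item $\nu_{[n]}-\lambda_k$ is negligible.
\end{enumerate}
Then the $k$th Fourier coefficient of the $\phi$-component $R^\phi_{[n]}$ is negligible. If nothing depends on $N$, it is zero.
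\end{prop}
\begin{proof}
By splitting into finitely many subsequences we may assume that the signs of the $\nu_S$ do not depend on $N$. The expansion $\zeta=\Psi(z)$ is moderate. By~\eqref{eq:chain}, \eqref{eq:half} and a), up to negligible terms
\[
(\Lambda-\nu_S)\zeta_S+\sum_{\{S_1,\dots,S_r\},\ r\ge2}Y^{(r)}(0)[\zeta_{S_1},\dots,\zeta_{S_r}]=R^\phi_S .
\]
If $\nu_S\le0$, then $(\Lambda-\nu_S)^{-1}$ is bounded on each Sobolev space uniformly in $N$, and every partition of $S$ has a block with $\nu_{S_i}\le0$. By induction on $\abs S$, $\zeta_S$ is negligible whenever $S\ne[n]$ and $\nu_S\le0$. For $S=[n]$ the sum is therefore negligible by b). Take the $k$th Fourier coefficient and use c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
Rescaling $t$ and $\phi$, we assume $\gamma=1$. Write $e_k=e^{ik\cdot x}$. Then $\lambda_k=\abs k^2(1+w_k)$, where $w_k=\calF''(1)[e_k,e_{-k}]>-1$ decays faster than any power of $\abs k$. More generally, smoothness of the kernels has the following consequence:
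\begin{equation}\label{eq:smoothing}
(\delta\calF)^{(r)}(1)[e_{k_1},\dots,e_{k_r}]\ \text{ is negligible if }\max_j\abs{k_j}\ge cN\text{ for some }c>0 .
\end{equation}

\emph{Step 1: the internal energy.} Put $D=\rho U''$ and suppose that $r\ge1$ is minimal with $D^{(r)}(1)\ne0$. In the plane of the first two coordinates set
\[
K=N(-r-1,1),\qquad l=N(2,0),\qquad k=K+rl=N(r-1,1).
\]
Then $\abs K^2-r\abs l^2=\abs k^2$. Give the legs $1,\dots,r$ the exponent $-\abs l^2$ and the leg $n=r+1$ the exponent $\abs K^2$. Conditions b) and c) hold. The expansions
\[
h=1+\eps_ne_K,\qquad h^*=1+(\eps_1+\dots+\eps_r)e_l
\]
solve the backward and forward heat equations. Hence $z=(hh^*,2\ln h)$, in which $2\ln h=2\eps_ne_K$, has zero residual for the entropy. Its residual for $\calV$ is then
\begin{align*}
R^\rho&=\div\big((D-1)\nabla\rho\big)+\div(\rho\nabla\delta\calF),\\
R^\phi&=-(D-1)\Delta\phi+\nabla\phi\cdot\nabla\delta\calF-(\delta\calF)'(\rho)[\div(\rho\nabla\phi)] .
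\end{align*}
All frequencies lie in $N\Z^d$ and $\delta\calF(1)=0$ in $E$, so the terms with $\calF$ are negligible by~\eqref{eq:smoothing}. The terms with $D-1$ vanish to order $r+1$ at $z_0$. Thus a) holds, and $R^\phi_{[n]}=2D^{(r)}(1)\abs K^2e_k$ up to a negligible term. This contradicts Prop.~\ref{prop:obstruction}. Therefore $U''$ and $1/\rho$ have the same Taylor series at $1$. Since expansions only involve Taylor series, we may compute from now on with $\calV=\calS+\calF$.

\emph{Step 2: the interaction in the classical variables.} We have
\[
\abs{\grad\calV}^2=\abs{\grad\calS}^2+\calG,\qquad\calG(\rho)=\int\rho\,\big(\abs{\nabla\delta\calF}^2-2\Delta\delta\calF\big)\,dx .
\]
The functional $\calG$ is translation invariant with smooth kernels, so it also satisfies~\eqref{eq:smoothing}. Suppose that $m\ge2$ is minimal with $\calF^{(m)}(1)\ne0$ on $E$. Choose nonzero $p_1,\dots,p_m\in\Z^d$, necessarily of sum zero, with $\calF^{(m)}(1)[e_{p_1},\dots,e_{p_m}]\ne0$. The derivatives of $\calG$ of order less than $m$ vanish at $1$, and
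\[
g:=\calG^{(m)}(1)[e_{p_1},\dots,e_{p_m}]=
\begin{cases}
2\abs{p_1}^2(2+w_{p_1})\,w_{p_1}&\text{if }m=2,\\
2\big(\sum_j\abs{p_j}^2\big)\,\calF^{(m)}(1)[e_{p_1},\dots,e_{p_m}]&\text{if }m\ge3 .
\end{cases}
\]
In both cases $g\ne0$.

With $\psi=\phi-\delta\calV$ the Hamiltonian takes the time-symmetric form $\frac12\int\rho\abs{\nabla\psi}^2-\frac12\abs{\grad\calV}^2$. In the variables $h=\sqrt\rho\,e^{\psi/2}$ and $h^*=\sqrt\rho\,e^{-\psi/2}$ the equations become
\begin{equation}\label{eq:hartree}
\dot h=-\Delta h+Qh,\qquad\dot h^*=\Delta h^*-Qh^*,\qquad Q=\tfrac14\,\delta\calG(hh^*).
\end{equation}
One returns to $z$ by $\rho=hh^*$ and $\phi=2\ln h+\delta\calF(\rho)$.

\emph{Step 3: a resonance that detects $g$.} We produce each $e_{p_j}$ as a product of two high-frequency waves. Since $d\ge2$, there is a nonzero $p_j^\perp\in\Z^d$ orthogonal to $p_j$. Put $c_j=-\abs{p_m}^2$ for $j<m$ and $c_m=\sum_{j<m}\abs{p_j}^2$. For $1\le j\le m$ define
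\[
k_j=p_1+\dots+p_{j-1}+Nc_jp_j+N^{m+1-j}p_j^\perp,\qquad\omega_j=\abs{k_j+p_j}^2-\abs{k_j}^2 .
\]
Then $\omega_j=\abs{p_1+\dots+p_j}^2-\abs{p_1+\dots+p_{j-1}}^2+2Nc_j\abs{p_j}^2$. So for large $N$
\[
\sum_{j\le m}\omega_j=0,\qquad\omega_j<0\ \ (j<m),\qquad\omega_m\asymp N,\qquad\abs{k_j}\asymp N^{m+1-j}.
\]
We take $n=2m-1$ legs: a leg $j$ of exponent $\abs{k_j+p_j}^2$ for each $j\le m$, and a leg $j'$ of exponent $-\abs{k_j}^2$ for each $j<m$. The exponents add up to $\abs{k_m}^2$, so c) holds with $k=k_m$.

To check b), suppose that all blocks of a partition have positive exponent. Each exponent is then at most $\abs{k_m}^2=O(N^2)$. A block that splits some pair $\{j,j'\}$ has $\abs{\nu_S}\asymp N^{2(m+1-j)}\ge N^4$, where $j$ is the smallest index of a pair that it splits. So no pair is split. A block not containing the leg $m$ would be a union of pairs and would have negative exponent. Hence there is only one block.

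Let $J$ be the set of all legs except $m$, so that $\nu_J=-\omega_m$. For bounded numbers $a,a^*$ to be chosen, set
\[
h=1+\sum_{j\le m}\eps_je_{k_j+p_j}+a\,\eps_Je_{-p_m},\qquad
h^*=1+\sum_{j<m}\eps_{j'}e_{-k_j}+a^*\eps_Je_{-p_m}.
\]
Each coefficient of $\rho=hh^*$ is a bounded multiple of a plane wave of nonzero frequency. This frequency has size at least $cN$, except for the sets $\{j,j'\}$ and $J$. Recall that $Q$ vanishes to order $m-1$ at $\rho=1$. By~\eqref{eq:smoothing} for $\calG$, all $Q_S$ are negligible except $Q_J$, which equals $q\,e_{-p_m}$ up to a negligible term, with
\[
q=\tfrac g4\quad(m\ge3),\qquad q=\tfrac g4(1+a+a^*)\quad(m=2).
\]
We impose
\[
a=-\frac{q}{\omega_m+\abs{p_m}^2},\qquad a^*=\frac{q}{\omega_m-\abs{p_m}^2}.
\]
For large $N$ these linear relations determine $a,a^*=O(1/N)$, and $q\to g/4$. With this choice all residuals of~\eqref{eq:hartree} are negligible, with one exception: the coefficient of $\eps_{[n]}$ in the equation for $h$, which up to a negligible term is $q\,e_{-p_m}e_{k_m+p_m}=q\,e_{k_m}$. Returning to $(\rho,\phi)$ by the chain rule, we find that a) holds and that $R^\phi_{[n]}=2q\,e_{k_m}$ up to a negligible term. This contradicts Prop.~\ref{prop:obstruction}, so all derivatives of $\calF$ vanish at $1$.

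Under the final hypotheses of the theorem, $\calV-\calS$ is analytic along each segment in $M$ starting at $1$, and is therefore constant. The converse is Fact~\ref{fact:classical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mobility}]
Sufficiency is Fact~\ref{fact:classical}. For necessity, rescale $t$ and $\phi$ so that
\begin{equation}\label{eq:normal}
D=1+D_1u+D_2u^2+\cdots,\qquad\chi:=\sigma/2=1+\chi_1u+\chi_2u^2+\cdots .
\end{equation}
The eigenvectors of $L$ are then
\begin{equation}\label{eq:waves}
e_k^+=(1,1)e^{ik\cdot x},\qquad e_k^-=(1,0)e^{ik\cdot x},\qquad Le_k^\pm=\pm\abs k^2e_k^\pm .
\end{equation}
We use waves depending only on $x_1$ and omit the exponential factors. For $k=1$ and $l\in\{1,2,-2\}$ take
\[
z_1=e_k^+,\quad z_2=e_l^+,\quad z_3=e_{-l}^-,\qquad(\nu_1,\nu_2,\nu_3)=(k^2,l^2,-l^2).
\]
Condition c) holds. So does b), because every proper subset containing the leg $3$ has $\nu_S\le0$.

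For two legs $i,j$ with frequencies $k_i,k_j$ and $p=k_i+k_j\ne0$, the equation $R_{ij}=0$ reads
\begin{align*}
(\nu_{ij}-p^2)\phi_{ij}&=D_1(k_j^2u_i\phi_j+k_i^2u_j\phi_i)+2\chi_1k_ik_j\phi_i\phi_j,\\
(\nu_{ij}+p^2)u_{ij}&=2p^2\phi_{ij}-D_1p^2u_iu_j+2\chi_1p\,(k_ju_i\phi_j+k_iu_j\phi_i).
\end{align*}
These equations are solvable for our legs. If $p=0$, then $z_{ij}=0$ gives $R_{ij}=0$ in $E\times E$. We find $z_{23}=0$,
\[
\phi_{12}=-D_1\frac{k^2+l^2}{2kl}-\chi_1,
\]
and, when $l\ne k$,
\[
\phi_{13}=\frac{D_1k^2}{2l(k-l)},\qquad u_{13}=\frac{D_1}2\Big(\frac kl+\frac lk-1\Big)+\chi_1 .
\]
When $l=k$ we have $z_{13}=0$ instead. Prop.~\ref{prop:obstruction} says that the following number is zero:
\begin{align*}
R^\phi_{123}={}&D_1\big((k+l)^2\phi_{12}+(k-l)^2\phi_{13}+l^2u_{13}\big)+2\chi_1l(k-l)\phi_{13}\\
&+2D_2(k^2+l^2)+4\chi_2kl .
\end{align*}
Put
\begin{equation}\label{eq:alpha}
\alpha=2D_2-\tfrac32D_1^2=-2(D^{-1/2})''(\bar\rho),\qquad\beta=4\chi_2-2\chi_1D_1-\tfrac12D_1^2 .
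\end{equation}
Substitution gives $R^\phi_{123}=\alpha(k^2+l^2)+\beta kl$ for $l=\pm2$, and $R^\phi_{123}=2\alpha+2\beta-4\chi_2$ for $l=1$. Hence $\alpha=\chi_2=0$ and $D_1(D_1+4\chi_1)=0$, which is~\eqref{eq:three}.

If~\eqref{eq:three} holds on $I$, then $\ell=D^{-1/2}$ and $\sigma$ are affine. If $\ell'\ne0$, then $D\sigma^4$ is constant, so the nonconstant affine function $\ell$ is a multiple of $\sigma^2$. This is impossible, and therefore $D$ is constant.
\end{proof}

\section{Conserved quantities}\label{sec:integrals}
A problem without a Hopf--Cole transformation may still be integrable. In this section we find all local problems for which this happens.

\subsection{The integrable problems}
A \emph{first integral} at $\bar\rho$ is a smooth real function $F$ near $z_0$ with $XF=0$. It need not be local or translation invariant. Since $L$ is invertible, $F'(z_0)=0$. As in~\cite{zs88}, we count first integrals by their quadratic parts; we make no claim about those that vanish to third order.

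\begin{definition}
Let $\calI(\bar\rho)$ be the dimension of the space of Hessians $F''(z_0)$ of first integrals. The problem is \emph{integrable} if $\calI(\bar\rho)=\infty$ for all $\bar\rho\in I$.
\end{definition}

The energy $H$ and the momentum $\int\rho\nabla\phi\,dx$ show that $\calI\ge d+1$.

\begin{theorem}\label{th:integrable}
A local problem is integrable if and only if it satisfies on $I$ the conditions in the last column of the table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
&\textbf{Hopf--Cole transformation}&\textbf{Integrable}\\\hline
$d=1$&$D'=0,\ \ \sigma''=0$&$(D^{-1/2})''=0,\ \ (\sigma D^{-1/2})'''=0$\\\hline
$d\ge2$&$D'=0,\ \ \sigma''=0$&$D'=0,\ \ \sigma''=0$\\\hline
\end{tabular}
\end{center}
Every other problem has $\calI\le d+2$ on a nonempty open set of densities. On that set $\calI=d+1$, unless $d\ge2$, $D$ is constant and $\sigma$ is quadratic.
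\end{theorem}

The proof, given in Section~\ref{sec:proofs2}, identifies the open set. It has discrete complement when $D$ and $\sigma$ are analytic.

\begin{example}
The porous medium problems of Example~\ref{ex:porous} have $\calI=d+1$ at every density and in every dimension.
\end{example}

\begin{example}
The exclusion process has $D=1$ and $\sigma=2\rho(1-\rho)$. It is integrable only for $d=1$. A zero-range process has $D=\sigma'/2$. On the circle it is integrable exactly when $\sigma$ is a fractional linear function.
\end{example}

\subsection{Amplitudes}
We keep the normalization~\eqref{eq:normal} and the waves~\eqref{eq:waves}, and write $k^2=k\cdot k$ for $k\in\C^d$. Give $n=p+q$ legs signs $s_j$, of which $p$ equal $+1$ and $q$ equal $-1$. For frequencies $k_j$ put $\nu_j=s_jk_j^2$ and $k_S=\sum_{j\in S}k_j$. The resonant set is
\[
\calR_{p,q}=\big\{(k_j)\in(\C^d)^n:\ k_{[n]}=0,\ \nu_{[n]}=0\big\}.
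\]
We only use the following types and their reverses: $(1,3)$, $(2,3)$ and $(r,r)$ with $r\ge3$, and also $(1,2)$ and $(2,2)$ when $d\ge2$. On the space $\{k_{[n]}=0\}$ the form $\nu_{[n]}$ has rank $(n-1)d$ if $p\ne q$ and $(n-2)d$ if $p=q$, which is at least $3$. The quadric has a smooth rational point: take opposite frequencies on two legs of opposite signs, and zero elsewhere. So $\calR_{p,q}$ is an irreducible cone in which integer points are Zariski dense.

A \emph{slice} is obtained by fixing, at a nonzero real value, the frequency of one leg whose sign is not in the strict majority. It is either a sphere of positive radius in a space of dimension at least $2$, or a quadric whose leading form has rank at least $3$. Hence a slice is irreducible and spans its ambient affine space.

A point of $\calR_{p,q}$ is \emph{generic} if $k_S\ne0$ for all proper nonempty $S$, and $k_S^2\ne\pm\nu_S$ for $2\le\abs S\le n-2$. Generic points exist. Indeed, given such an $S$, choose distinct $i,i'\in S$ and $j,j'\notin S$, and a real unit vector $e$. The two vectors
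\begin{equation}\label{eq:test}
(k_i,k_j)=(e,-e)\qquad\text{and}\qquad(k_{i'},k_{j'})=(e,-e),
\end{equation}
with all other entries zero, are orthogonal for $\nu_S$ and $\nu_{[n]}$ but not for $k_S^2$. So $k_S^2\pm\nu_S$ is not a multiple of $\nu_{[n]}$.

Let $\Omega(z,\tilde z)=\int(u\tilde\phi-\phi\tilde u)\,dx$. Then $\Omega(X,\cdot)=H'$ and $\Omega(e_k^s,e_{-k}^{-s})=-s$. At a generic integer point we set $z_j=e^{s_j}_{k_j}$ and solve $R_S=0$ for $2\le\abs S\le n-2$ by
\begin{equation}\label{eq:recursion}
z_S=\sum_{s=\pm1}\frac{\Omega(B_S,e^{-s}_{-k_S})}{k_S^2-s\nu_S}\,e^s_{k_S}.
\end{equation}
The \emph{amplitude} is
\[
A=A_{p,q}=\Omega(B_{[n]\setminus\{j\}},z_j).
\]
Iterating~\eqref{eq:recursion} writes $A$ as a sum over all trees with leaves $1,\dots,n$ and inner vertices of degree at least $3$. The leaf $i$ carries $z_i$, a vertex of degree $r$ carries $H^{(r)}(z_0)$, and an inner edge separating $S$ from its complement carries
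\begin{equation}\label{eq:edge}
\sum_{s=\pm1}\frac{e^{-s}_{-k_S}\otimes e^s_{k_S}}{k_S^2-s\nu_S}.
\end{equation}
Replacing $S$ by its complement only exchanges the two factors. So $A$ does not depend on $j$. The vertices are polynomials in the scalar products of the frequencies, so $A$ extends to a homogeneous, $O(d)$-invariant rational function on $\calR_{p,q}$.

Call a point \emph{good} if it is generic and $A\ne0$ there. If $A\not\equiv0$, then by rotating and dilating a good integer point we see that the good points form a nonempty Zariski open subset of every slice.

For $S=[n]\setminus\{j\}$ one denominator in~\eqref{eq:recursion} vanishes. We define $z_S$ by the other term, which leaves
\[
R_{[n]\setminus\{j\}}=s_jA\,e^{-s_j}_{-k_j},
\]
and we set $z_{[n]}=0$. Let $F$ be any smooth function with $F'(z_0)=0$. Since $\nu_{[n]}=0$, identity~\eqref{eq:chain} becomes the Zakharov--Schulman relation
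\begin{equation}\label{eq:zs}
(XF)(z)_{[n]}=A\sum_js_jf(s_jk_j),\qquad f(k):=F''(z_0)[e_k^+,e_{-k}^-].
\end{equation}

On the lattice, resonances with few legs do not determine $f$. For instance, when $d=1$ and $p,q\le3$, reducing $\nu_{[n]}=0$ modulo $4$ shows that the sum in~\eqref{eq:zs} vanishes for the indicator function of the odd integers. We get around this by showing that one nonzero amplitude produces nonzero amplitudes with arbitrarily many legs.

\begin{prop}\label{prop:glue}
If $A_{p,q}\not\equiv0$, then $A_{r,r}\not\equiv0$ for $r=p+q-1$.
\end{prop}

\begin{prop}\label{prop:count}
If $A_{p,q}\not\equiv0$, then $\calI(\bar\rho)\le d+2$. If moreover $p\ne q$, then $\calI(\bar\rho)=d+1$.
\end{prop}

\subsection{Proofs}\label{sec:proofs2}
\begin{proof}[Proof of Prop.~\ref{prop:glue}]
At a generic integer point, $A=0$ if and only if $z_1,\dots,z_{n-1}$ extend to an expansion on $n-1$ legs with zero residual in which $z_S$ has frequency $k_S$. The time reversal $(t,\rho,\phi)\mapsto(-t,\rho,2U'(\rho)-\phi)$ preserves~\eqref{eq:local}, and its differential exchanges $e_k^+$ and $e_k^-$. Hence $A_{q,p}\not\equiv0$ as well, and we may assume $p\le q$.

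Fix a real unit vector $e$. Let $\Sigma$ be the slice of $\calR_{p,q}$ where a positive leg has frequency $e$, and $\Sigma'$ the slice of $\calR_{q,p}$ where a negative leg has frequency $-e$. Deleting these two legs embeds $\Sigma\times\Sigma'$ in $\calR_{r,r}$. Let $S$ and $S'$ be the two sets of remaining legs. On $\Sigma\times\Sigma'$ we have $k_S^2+\nu_S=0$ and $k_S^2-\nu_S=2$.

We claim that no denominator $k_T^2\pm\nu_T$ with $T\ne S,S'$ vanishes identically on $\Sigma\times\Sigma'$. If $T$ or its complement lies in $S$ or in $S'$, this holds because each slice contains generic points. Otherwise $T\cap S$ and $T\cap S'$ are proper nonempty subsets of $S$ and $S'$. If the denominator vanished identically, $k_{T\cap S}\cdot k_{T\cap S'}$ would be the sum of a function on $\Sigma$ and a function on $\Sigma'$. Differences of values of $k_{T\cap S}$ would then be orthogonal to differences of values of $k_{T\cap S'}$. But both sets of differences span $\C^d$, because the slices span their affine spaces. This proves the claim.

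Since $\Sigma\times\Sigma'$ is irreducible, it contains a point where these denominators are all nonzero and where $A_{p,q}A_{q,p}\ne0$. Approach it by generic points of $\calR_{r,r}$. Only the trees with an edge separating $S$ from $S'$ are singular, and by~\eqref{eq:edge}
\[
(k_S^2+\nu_S)\,A_{r,r}\longrightarrow A_{p,q}\,A_{q,p}\ne0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:count}]
By iterating Prop.~\ref{prop:glue} we find $r\ge6$ with $A_{r,r}\not\equiv0$. Put $n=2r$. Let $F$ be a first integral and write $F''=F''(z_0)$. Since $F''[L\,\cdot,\cdot]+F''[\cdot,L\,\cdot]=0$, the form $F''$ is determined by the numbers $F''[e_k^+,e_{-l}^-]$ with $k^2=l^2$.

\emph{Step 1: these numbers vanish for $l\ne k$.} Consider the slice where $s_n=-1$ and $k_n=-k$. For proper nonempty $T\subset[n-1]$, the polynomials
\[
(k_T-l)^2\pm(\nu_T-l^2)
\]
do not vanish identically on it. For $2\le\abs T\le n-3$ this follows by applying~\eqref{eq:test} to the leading forms. For $T=\{j\}$ and $T=[n-1]\setminus\{j\}$ they are polynomials in $k_j$ alone, with nonzero linear parts $-2l\cdot k_j$ and $-2(k-l)\cdot k_j$. They cannot be multiples of the equation of the slice, whose leading form has rank greater than $d$.

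Integer points are Zariski dense in the slice, as we check in Step 2. Choose a good one where none of these polynomials vanishes, and replace $z_n$ by $e^-_{-l}$. We can now solve $R_S=0$ for every proper $S$ except $[n-1]$, where $R_{[n-1]}=-Ae_k^+$. Then~\eqref{eq:chain} gives $A\,F''[e_k^+,e^-_{-l}]=0$.

\emph{Step 2: integer points.} Write the frequencies of the negative legs as $-l_j$ and those of the positive legs as $l_j+m_j$, for $1\le j\le r$. The resonance conditions are
\begin{equation}\label{eq:linear}
\sum_jm_j=0,\qquad\sum_jm_j\cdot l_j=-\frac12\sum_jm_j^2 .
\end{equation}
For integer $m=(m_j)$ of sum zero, the right side of the second equation is an integer. Call such an $m$ \emph{admissible} if the first coordinates of $m_2,m_3$ are coprime, and so are those of $m_4,m_5$. Since $r\ge6$, for each fixed integer $m_1$ the admissible $m$ are Zariski dense in the space of possible $(m_2,\dots,m_r)$. Let $\Pi(m,a)$ be the affine space of solutions $(l_j)$ of~\eqref{eq:linear} with $l_1=a\in\Z^d\setminus\{0\}$. For admissible $m$ it contains an integer point, so its integer points are Zariski dense in it.

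Solving~\eqref{eq:linear} for the first coordinate of $l_2$ parametrizes the slice $\{l_1=a\}$ birationally by $m$ and the other coordinates of $(l_j)$. This shows that integer points are Zariski dense in the slice. It also shows that $\Pi(m,a)$ contains good points for all $m$ in a nonempty Zariski open set.

\emph{Step 3: the diagonal.} By~\eqref{eq:zs}, at every good integer point
\begin{equation}\label{eq:collision}
\sum_{j=1}^r\big(f(l_j+m_j)-f(l_j)\big)=0 .
\end{equation}
Write $\tau_yf(a)=f(a+y)-f(a)$. Fix $a,y,y'\in\Z^d$ such that $a$, $a+y$, $a+y'$ and $a+y+y'$ are nonzero. For admissible $m$ there are integer vectors
\[
\mathbf y=(y,y_2,y_3,0,0,0,\dots),\qquad\mathbf y'=(y',0,0,y_4',y_5',0,\dots)
\]
orthogonal to $m$. By Step 2, if $m$ avoids a proper algebraic set, there is an integer $\mathbf l\in\Pi(m,a)$ for which $\mathbf l$, $\mathbf l+\mathbf y$, $\mathbf l+\mathbf y'$ and $\mathbf l+\mathbf y+\mathbf y'$ are all good. In the alternating sum of~\eqref{eq:collision} over these four points only $j=1$ survives. We obtain
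\[
\tau_y\tau_{y'}f(a)=\tau_y\tau_{y'}f(a+m_1)
\]
for all integer $m_1$ outside a proper algebraic set. Any two base points $a$ have a common value of $a+m_1$ of this kind. Hence $\tau_y\tau_{y'}f$ is a constant $C(y,y')$ wherever it is defined.

The function $C$ is symmetric and biadditive. The first differences of $f(k)-\frac12C(k,k)$ are constant where defined, and additive in the increment. So
\[
f(k)=c+\xi\cdot k+\tfrac12C(k,k)\qquad\text{on }\Z^d\setminus\{0\}.
\]
By~\eqref{eq:collision} and Zariski density, $\sum_js_jC(k_j,k_j)$ vanishes on $\calR_{r,r}$. Take two positive legs $\pm a$, two negative legs $\pm a'$ with $a'^2=a^2$, and all other frequencies zero. This gives $C(a,a)=C(a',a')$, so $C(k,k)$ is a multiple of $k^2$. Thus $\calI\le d+2$. Finally, \eqref{eq:zs} at a good integer point of $\calR_{p,q}$ gives $c\,(p-q)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:integrable}]
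\emph{Step 1: three and four legs.} We list the positive legs first and omit exponential factors. For the type $(1,2)$ with $d\ge2$, the equation for $\phi$ gives
\begin{equation}\label{eq:A12}
A_{1,2}=-B^\phi_{12}=-D_1k_1^2 .
\end{equation}
For the type $(2,2)$ with $d\ge2$ and $D$ constant, we have $\phi_3=\phi_{13}=\phi_{23}=0$, and therefore
\begin{equation}\label{eq:A22}
A_{2,2}=-B^\phi_{123}=-4\chi_2\,k_1\cdot k_2 .
\end{equation}
For the type $(1,3)$ with $d=1$ we expand in the negative legs $2,3,4$, for which $\phi=0$. We get $u_{ij}=-D_1(k_i+k_j)^2/(2k_ik_j)$. The resonance says that $\sum_{j\ge2}1/k_j=0$, so
\[
\sum_{2\le i<j}\frac{(k_i+k_j)^2}{k_ik_j}=3+\Big(\sum_{j\ge2}k_j\Big)\Big(\sum_{j\ge2}\frac1{k_j}\Big)=3 .
\]
With $\alpha$ as in~\eqref{eq:alpha}, this yields
\begin{equation}\label{eq:A13}
A_{1,3}=-k_1^2\Big(D_1\sum_{2\le i<j}u_{ij}+2D_2\Big)=-\alpha\,k_1^2 .
\end{equation}

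\emph{Step 2: the case $d=1$, $D=1$.} We apply the gauge transformation of~\cite{mms} to an arbitrary mobility. Subscripts $t$ and $x$ now denote derivatives. Put
\[
b=\phi_x,\qquad c=\rho_x-\chi b,\qquad a=\chi'b,\qquad a_0=\chi'(b_x+ab).
\]
Equations~\eqref{eq:local} give $\rho_t=(\partial_x-a)c-\chi(\partial_x+a)b$ and $b_t=-\partial_x(\partial_x+a)b$. From these one computes
\begin{equation}\label{eq:gauge}
b_t-a_0b=-(\partial_x+a)^2b,\qquad c_t+a_0c=(\partial_x-a)^2c,\qquad a_t+(a_0)_x=\chi''\,(bc)_x .
\end{equation}
Let $G=\int b\,(\partial_x-a)c\,dx$, so that $G'(z_0)=0$. Integrating by parts with~\eqref{eq:gauge},
\begin{equation}\label{eq:defect}
XG=-\int\big(a_t+(a_0)_x\big)\,bc\,dx=\frac12\int\chi'''(\rho)\,\rho_x\,b^2c^2\,dx .
\end{equation}
To first order, $b$ vanishes on the waves $e_k^-$ and $c$ vanishes on the waves $e_k^+$. At a generic integer point of $\calR_{2,3}$ we therefore have
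\[
(XG)(z)_{[5]}=6i\,\chi'''(\bar\rho)\,k_1k_2k_3k_4k_5 .
\]
By~\eqref{eq:zs}, $A_{2,3}\not\equiv0$ whenever $\chi'''(\bar\rho)\ne0$.

Suppose instead that $\chi''$ is constant. By~\eqref{eq:gauge} we can solve $\theta_x=a$, $\theta_t=\chi''bc-a_0$, locally in $x$ and as formal series in $t$. Then $v=be^\theta$ and $w=ce^{-\theta}$ satisfy
\[
v_t=-v_{xx}+\chi''v^2w,\qquad w_t=w_{xx}-\chi''vw^2 .
\]
We use the classical conservation laws of this system~\cite{akns}. Define
\[
\Gamma_0=w,\qquad\Gamma_{n+1}=\partial_x\Gamma_n-\tfrac12\chi''v\sum_{i+j=n-1}\Gamma_i\Gamma_j .
\]
Then $(v\Gamma_n)_t$ is the $x$-derivative of a differential polynomial. Every monomial of the density $v\Gamma_n$ and of this flux has the same degree in $v$ as in $w$. So the factors $e^{\pm\theta}$ cancel, and $\int v\Gamma_n\,dx$ is a first integral on the circle. Its quadratic part is that of $\int b\,\partial_x^nc\,dx$, for which $f(k)$ is a nonzero multiple of $k^{n+2}$. Hence $\calI=\infty$.

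\emph{Step 3: the case $d=1$, $D^{-1/2}$ affine and nonconstant.} After an affine change of the density and a constant rescaling of $\phi$ and $\sigma$, we have $D=\rho^{-2}$ with $\rho>0$. We pass to Lagrangian coordinates as in~\cite{rgib}. With the current $\mathcal J=\sigma b-\rho^{-2}\rho_x$, replace
\[
\partial_x,\ \ \partial_t,\ \ dx\qquad\text{by}\qquad\rho^{-1}\partial_x,\ \ \partial_t+(\mathcal J/\rho)\,\partial_x,\ \ \rho\,dx .
\]
Substitution shows that $(\tilde\rho,\tilde b)=(1/\rho,-b)$ satisfies the equations for $(\rho,b)$ of Step 2, with mobility $\tilde\sigma(\tilde\rho)=\tilde\rho\,\sigma(1/\tilde\rho)$. This mobility is a polynomial of degree at most two if and only if $\rho\,\sigma(\rho)=\sigma D^{-1/2}$ is.

The conservation laws and the identity~\eqref{eq:defect} come from local differential identities, so they carry over. Moreover $\tilde c=-\rho^{-1}(D\rho_x-\chi b)$. Thus, to first order, $\tilde b$ and $\tilde c$ again vanish on the stable and the unstable waves respectively, and not on the others. As in Step 2, $\calI=\infty$ if $\tilde\sigma'''\equiv0$, while $A_{2,3}\not\equiv0$ if $\tilde\sigma'''(1/\bar\rho)\ne0$.

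\emph{Step 4: conclusion.} Let $d=1$. The problems in the table are integrable by Steps 2 and 3. If $D^{-1/2}$ is not affine, then $A_{1,3}\not\equiv0$ wherever $(D^{-1/2})''\ne0$, by~\eqref{eq:A13}. If it is affine and $(\sigma D^{-1/2})'''\not\equiv0$, then $A_{2,3}\not\equiv0$ on a nonempty open set. In both cases Prop.~\ref{prop:count} gives $\calI=2$ there.

Let $d\ge2$. If $D'=\sigma''=0$, the variables of Fact~\ref{fact:classical} solve heat equations, and the first integrals $\operatorname{Re}\big(\widehat\eta(k)\,\widehat{\eta^*}(-k)\big)$ show that $\calI=\infty$. If $D$ is not constant, \eqref{eq:A12} and Prop.~\ref{prop:count} give $\calI=d+1$ wherever $D'\ne0$. If $D$ is constant and $\sigma'''\not\equiv0$, Step 2 applied to waves depending only on $x_1$ shows that $A_{2,3}\not\equiv0$, so $\calI=d+1$ wherever $\sigma'''\ne0$. In the remaining case $D$ is constant and $\sigma''$ is a nonzero constant. Then~\eqref{eq:A22} gives $\calI\le d+2$ on all of $I$.
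\end{proof}

\begin{thebibliography}{99}
\bibitem{akns} M. J. Ablowitz, D. J. Kaup, A. C. Newell and H. Segur, \emph{The inverse scattering transform---Fourier analysis for nonlinear problems}, Stud. Appl. Math. 53 (1974).
\bibitem{bcgl} J. Backhoff, G. Conforti, I. Gentil and C. Léonard, \emph{The mean field Schrödinger problem: ergodic behavior, entropy estimates and functional inequalities}, Probab. Theory Related Fields 178 (2020).
\bibitem{bg} F. A. Berends and W. T. Giele, \emph{Recursive calculations for processes with $n$ gluons}, Nuclear Phys. B 306 (1988).
\bibitem{mft} L. Bertini, A. De Sole, D. Gabrielli, G. Jona-Lasinio and C. Landim, \emph{Macroscopic fluctuation theory}, Rev. Mod. Phys. 87 (2015).
\bibitem{bsm} E. Bettelheim, N. R. Smith and B. Meerson, \emph{Inverse scattering method solves the problem of full statistics of nonstationary heat transfer in the Kipnis--Marchioro--Presutti model}, arXiv:2112.02474.
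\bibitem{ew} V. Enss and R. Weder, \emph{The geometrical approach to multidimensional inverse scattering}, J. Math. Phys. 36 (1995).
\bibitem{glr} I. Gentil, C. Léonard and L. Ripani, \emph{Dynamical aspects of the generalized Schrödinger problem via Otto calculus---a heuristic point of view}, Rev. Mat. Iberoam. 36 (2020).
\bibitem{hamilton} R. S. Hamilton, \emph{The inverse function theorem of Nash and Moser}, Bull. Amer. Math. Soc. 7 (1982).
\bibitem{leger} F. Léger, \emph{A geometric perspective on regularized optimal transport}, arXiv:1703.10243.
\bibitem{ll} F. Léger and W. Li, \emph{Hopf--Cole transformation via generalized Schrödinger bridge problem}, arXiv:1901.09051.
\bibitem{leonard} C. Léonard, \emph{A survey of the Schrödinger problem and some of its connections with optimal transport}, Discrete Contin. Dyn. Syst. 34 (2014).
\bibitem{mms} K. Mallick, H. Moriya and T. Sasamoto, \emph{Exact solution of the macroscopic fluctuation theory for the symmetric exclusion process}, arXiv:2202.05213.
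\bibitem{msy} A. V. Mikhailov, A. B. Shabat and R. I. Yamilov, \emph{The symmetry approach to the classification of non-linear equations. Complete lists of integrable systems}, Russian Math. Surveys 42 (1987).
\bibitem{mtv} L. Monsaingeon, L. Tamanini and D. Vorotnikov, \emph{The dynamical Schrödinger problem in abstract metric spaces}, Adv. Math. 426 (2023).
\bibitem{rgib} P. Rizkallah, A. Grabsch, P. Illien and O. Bénichou, \emph{Duality relation in single-file diffusion}, arXiv:2207.07549.
\bibitem{rs} A. A. Rosly and K. G. Selivanov, \emph{On amplitudes in self-dual sector of Yang--Mills theory}, Phys. Lett. B 399 (1997).
\bibitem{sy} A. J. Sutherland and S. C. Yim, \emph{Six-wave resonances in Hamiltonian Dysthe equations: integrability obstruction and narrowband Euler matching}, arXiv:2609.23175.
\bibitem{zs80} V. E. Zakharov and E. I. Schulman, \emph{Degenerative dispersion laws, motion invariants and kinetic equations}, Physica D 1 (1980).
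\bibitem{zs88} V. E. Zakharov and E. I. Schulman, \emph{On additional motion invariants of classical Hamiltonian wave systems}, Physica D 29 (1988).
\end{thebibliography}

\end{document}
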